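\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bA}{\mathbf{A}}\newcommand{\bB}{\mathbf{B}}\newcommand{\bC}{\mathbf{C}}
\newcommand{\bG}{\mathbf{G}}\newcommand{\bI}{\mathbf{I}}\newcommand{\bP}{\mathbf{P}}
\newcommand{\bT}{\mathbf{T}}\newcommand{\bU}{\mathbf{U}}\newcommand{\bV}{\mathbf{V}}
\newcommand{\bW}{\mathbf{W}}\newcommand{\bX}{\mathbf{X}}\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\cH}{\mathcal{H}}\newcommand{\cL}{\mathcal{L}}\newcommand{\cA}{\mathcal{A}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\He}{\mathrm{He}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\norm}[1]{\Vert#1\Vert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\def\trans{^{\rm T}}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\title{Calibration Lowers the Computational Threshold of Nonlinear Transductive Matrix Completion}
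\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Transductive matrix completion predicts a target matrix from incomplete responses and incomplete features, and calibration adds known linear summaries of the features. We determine what calibration is worth when the target is an entrywise nonlinear function of a random feature matrix of rank $r$. Suppose that there are $q$ calibration equations, that each instance reveals $a\le r$ features, and that the responses first correlate with the features at polynomial order $k\ge2$. With unlimited computation, about $r$ responses per instance are sufficient, and when features are scarce no amount of calibration reduces this order. For efficient methods the threshold is
\[
r^{k}\,q^{-k/2}\max\{1,a\sqrt q/r\}^{-(k-2)},
\]
up to arbitrarily small powers of $r$. Above it, a polynomial-time algorithm is consistent whenever $q$ is a positive power of $r$. Below it, no estimator of degree $r^{o(1)}$ beats a constant predictor. A vanishing fraction of calibrated directions therefore gives a polynomial saving. For $k\ge3$, features that do not lower the barrier alone do lower it once they are calibrated.
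\end{abstract}

\section{Introduction}
Recommender systems and large surveys record many responses on the same individuals, and most of the records are missing. Matrix completion (MC) fills them in by assuming a low-rank parameter matrix. For a square matrix of rank $r$, about $r$ observations per row are enough, with Gaussian responses \cite{KLT} or with responses from exponential families \cite{AK}.

Features of the individuals are often available too, with missing values of their own. Goldberg et al.\ (2010) \cite{Goldberg} completed features and labels together; see \cite{ACY} for a recent treatment of side information. In survey sampling, population totals of the features enter through calibration \cite{DS}. Wang et al.\ (2023) \cite{WZMW} brought this idea to MC through a constraint $\bA\bX_\star=\bB$ on the feature matrix. They reported a constant order improvement in their error bound, and their simulations showed the largest gains when the target was an entrywise nonlinear function of the features. This raises a basic question. Can calibration ever change the \emph{order} of the required sample size?

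Parameter counting suggests that it cannot. With $q$ equations one removes at most a fraction $q/r$ of the unknowns, and each instance keeps $r$ unknowns of its own. Nonlinear completion, however, is also a computational problem. Algorithms have been studied for monotone links \cite{GBW} and for algebraic varieties \cite{OWNB}, and worst-case complexity for entrywise powers \cite{GSSV}. In single-index regression on $r$ covariates, efficient methods need about $r^{k/2}$ samples, where $k\ge2$ is the generative exponent of the link \cite{DPLB,JKMS}.

In this paper, we show that calibration changes the order of the sample size needed by \emph{efficient} methods, and we find the exponent. As a toy example, let $x_{\star,ij}$ be the affinity of user $i$ for movie $j$, and let the response record whether she comments on it. Strong feelings of either sign produce comments, so the link is even and $k=2$. A census reports the mean affinities of $q$ population groups. Exhaustive search needs about $r$ responses per user, with or without the census. Low-degree estimators need $r^2$ without it. With it, $r^2/q$ responses are needed by such estimators and are sufficient in polynomial time. Methodologically, we use the calibrated directions to linearize the link in the remaining directions. Theoretically, we prove a matching lower bound in all four parameters $r,q,a,k$. Its main tool is a cumulant bound for spherical harmonics on an arbitrary bipartite graph whose column vectors are partly revealed.

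The endpoint $q=r$, $a=0$ of our formula is the single-index threshold of \cite{DPLB,JKMS}. That weak side information can move a computational threshold has been seen in tensor PCA \cite{MR}, block models \cite{KMS} and tensor completion \cite{YX}. We know of no earlier threshold for partially known latent factors in nonlinear MC. Our first step adapts the unfolding and warm-started power methods of \cite{MR}, and the use of degree-one eigenfunctions follows \cite{AD}. The lower bound starts from the cumulant method of Schramm and Wein \cite{SW}, in the dual form of \cite{SoW}, with a notion of degree taken from \cite{Kunisky}. Subgraph moments on the sphere without side information are studied in \cite{BB}.

\textit{Notations}. Write $[n]=\{1,\ldots,n\}$. For a matrix, $\norm{\cdot}$ and $\norm{\cdot}_F$ are the operator and Frobenius norms, and $\circ$ is the entrywise product. For a random variable, $\norm{\cdot}_p$ is the $L^p$ norm. Limits are taken as $r\to\infty$. The letters $c,C$ denote positive constants and $\cL$ denotes a power of $\log r$; all three may change between occurrences.

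\section{Model and Algorithm}
Let $u_1,\ldots,u_n,v_1,\ldots,v_n$ be independent and uniform on the unit sphere of $\mathbb R^r$. The true feature matrix $\bX_\star$ and the target matrix $\bZ_\star$ have entries
\[
x_{\star,ij}=\sqrt r\,\ip{u_i}{v_j},\qquad z_{\star,ij}=t(x_{\star,ij}),
\]
where $t$ is a known link. Independently, each cell $(i,j)$ reveals a feature with probability $a/n$, a response with probability $b/n$, and otherwise nothing. A feature is $x_{ij}=x_{\star,ij}+\epsilon_{ij}$ with independent standard Gaussian noise. Given the latent vectors, the responses are independent, and $y_{ij}$ has density $f(y\mid z_{\star,ij})$ with respect to a base measure, where $f(y\mid z)=\exp\{yz-g(z)\}$.

The calibration information comes from a census of individuals outside the sample. Their feature rows are $\bX_\star^{c}=\sqrt r\,\bU^{c}\bV\trans$, where $\bU^c$ is fixed and unknown and $\bV$ has rows $v_j\trans$. We know $\bB=\bA\bX_\star^c$ for a fixed matrix $\bA$ with $q\le r$ rows. Thus $\bB=\bG\bV\trans$ with $\bG=\sqrt r\bA\bU^c$. We assume that $\bG\bG\trans$, which is $r$ times the covariance of a column of $\bB$, is known and invertible. After whitening and a rotation of the latent space, knowing $\bB$ amounts to knowing
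\[
\beta_j=\bP v_j,\qquad j\in[n],
\]
where $\bP$ projects onto the first $q$ coordinates. The case $q=0$ means no calibration, and we put $\bar q=\max(q,1)$.

Let $\theta$ have the law of $x_{\star,11}$, let $y$ be a response generated from $\theta$, and let $\pi_\ell$ be the monic orthogonal polynomials of $\theta$. The \emph{exponent} $k$ is the smallest $\ell\ge1$ with $\E\{\pi_\ell(\theta)\mid y\}\ne0$. Let $\phi(y)$ be the sign of $\E\{\pi_k(\theta)\mid y\}$, centered to have mean zero, and put
\[
\lambda=\E\{\phi(y)\pi_k(\theta)\}/\pi_k(\sqrt r).
\]
For $k\ge2$, choose disjoint blocks $I_1,\ldots,I_k\subset[q]$ of size $h=\lfloor\min(q,r/\log r)/k\rfloor$. The vectors $\xi_j^{(s)}=\sqrt r\,(v_j)_{I_s}\in\mathbb R^h$ are known. Put $\mu=\lambda h^{(k-1)/2}$, with $\mu=\lambda$ if $k=1$. The algorithm has a parameter $\delta\in(0,1)$.

\medskip\noindent\textbf{Algorithm 1.} Split the columns into halves $\cJ_1,\cJ_2$.
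\begin{enumerate}
\item \emph{Calibrated directions} (skipped if $k=1$). For each row $i$, divide its responses in $\cJ_1$ into $R=\lceil1/\delta\rceil+3$ equal batches. Let $\bT_m$ be the average of $\phi(y_{ij})\,\xi_j^{(1)}\otimes\cdots\otimes\xi_j^{(k)}$ over batch $m$, and let $\bT_m^{(s)}$ be its $h\times h^{k-1}$ unfolding along mode $s$. Compute unit vectors $\hat u_i^{(s)}$, $s\in[k]$, as follows.
\begin{enumerate}
\item If $a\le r/\sqrt h$, take the top left singular vector of $\bT_1^{(s)}(\bT_2^{(s)})\trans$.
\item Otherwise start from $\hat u_i^{(s)}\propto\sum_jx_{ij}\xi_j^{(s)}$, summed over the features observed in $\cJ_1$. For $m=1,\ldots,R$, update all $s$ at once by $\hat u_i^{(s)}\propto\bT_m^{(s)}\bigotimes_{s'\ne s}\hat u_i^{(s')}$.
\end{enumerate}
\item \emph{Linearization.} Assign each response in $\cJ_2$ to training or validation by a fair coin. Define the $n\times|\cJ_2|$ matrix $\bW$ by
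\[
W_{ij}=\frac{2n}{b}\,\phi(y_{ij})\prod_{s=1}^{k-1}\ip{\hat u_i^{(s)}}{\xi_j^{(s)}}
\]
on training cells and $W_{ij}=0$ elsewhere. Let $(\hat x_{ij})$ be a best rank-$r$ approximation of $\bW/(\mu\sqrt r)$.
\item \emph{Signs.} For each row $i$, set $\hat z_{ij}=t(\pm\hat x_{ij})$, $j\in\cJ_2$, with the sign that maximizes the validation likelihood of that row.
\item Exchange $\cJ_1$ and $\cJ_2$, repeat, and output $\widehat\bZ$.
\end{enumerate}
Given $t,g,\phi$ and $\lambda$, the algorithm runs in polynomial time for fixed $k$.

\section{Theoretical Guarantee}
We make the following assumptions. The exponent $k$, the family and all constants are fixed, while $n,q,a,b$ and $t$ may depend on $r$.

\begin{assumption}\label{A1}
We have $n/r^{2k}\to\infty$ and $n\le r^K$ for a constant $K$.
\end{assumption}
\begin{assumption}\label{A2}
The function $g$ is finite on $\mathbb R$ and $g''>0$. The link $t$ extends analytically to a strip of constant width around $\mathbb R$, on which $|t|\le\alpha$ for a constant $\alpha$.
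\end{assumption}
\begin{assumption}\label{A3}
The exponent is $k$, and $\norm{\E\{\pi_k(\theta)\mid y\}}_1\ge c_0$ for a constant $c_0>0$.
\end{assumption}

Assumption~\ref{A1} makes the rank a small power of the dimension. Harmonics of degree $k$ span a space of dimension about $r^k$, so it parallels the requirement of fewer than $\sqrt n$ communities in block models \cite{CMSW}. Assumption~\ref{A2} covers Gaussian, Bernoulli and Poisson responses, and it makes $t$ Lipschitz. Assumption~\ref{A3} keeps $\Var(z_{\star,11})$ bounded away from zero. For $k\ge2$ and $0\le a\le r$, define
\begin{equation}\label{bstar}
b_\star=\frac{r^k}{\bar q^{\,k/2}\,\max\{1,\;a\sqrt{\bar q}/r\}^{k-2}} .
\end{equation}
The first theorem shows that Algorithm~1 succeeds above $b_\star$.

\begin{theorem}\label{T1}
Suppose that Assumptions \ref{A1}--\ref{A3} hold, and fix $\delta\in(0,1)$. If $k\ge2$, $q\ge r^\delta$, $a\le r$ and $b\ge r^\delta b_\star$, then Algorithm~1, run after thinning the responses to $b=r^\delta b_\star$, satisfies
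\[
n^{-2}\,\E\norm{\widehat\bZ-\bZ_\star}_F^2\to0 .
\]
If $k=1$, the same holds with $r$ in place of $b_\star$, for all $q$ and $a$.
\end{theorem}

For the converse we use the low-degree model of efficient estimation.

\begin{definition}
An estimator has \emph{degree at most $D$} if, for every value of $\bB$ and of the observation pattern, it is a finite sum of terms of the following form: a monomial of degree $D_1$ in the observed features, times a function of polynomial growth of $D_2$ observed responses, with $D_1+D_2\le D$.
\end{definition}

The dependence on the calibration data and on the pattern is unrestricted.

\begin{theorem}\label{T2}
Suppose that Assumptions \ref{A1}--\ref{A3} hold with $k\ge2$, and fix $\delta\in(0,1)$. There is $\delta_0>0$ with the following property. If $0\le q\le r$, $a\le r^{1-\delta}$ and $b\le r^{-\delta}b_\star$, then
\[
\inf_{\hat z}\E(\hat z-z_{\star,11})^2\ge\Var(z_{\star,11})-o(1),
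\]
where the infimum is over estimators of degree at most $r^{\delta_0}$. The same holds with $x_{\star,11}$ in place of $z_{\star,11}$.
\end{theorem}

The last theorem, whose proof is standard, shows that these effects are purely computational.

\begin{theorem}\label{T3}
Suppose that Assumptions \ref{A1} and \ref{A2} hold. If $b/(r\log r)\to\infty$, some estimator satisfies $n^{-2}\E\norm{\widehat\bZ-\bZ_\star}_F^2\to0$, even with $q=a=0$. If $a+b=o(r)$, every estimator of $z_{\star,11}$ has mean squared error at least $\Var(z_{\star,11})-o(1)$, even with $q=r$, and likewise for $x_{\star,11}$.
\end{theorem}

Let $a\le r^{1-\delta}$. For $k=1$, the statistical and computational thresholds are both $r^{1+o(1)}$, whatever the calibration. For $k\ge2$, calibration divides the computational threshold by $q^{k/2}$. Features lower it further exactly when $k\ge3$ and $a$ exceeds $r/\sqrt{\bar q}$, which cannot happen without calibration. They do so although, by Theorem~\ref{T3} with $b=0$, features and calibration together explain a vanishing share of the variance of $\bX_\star$.

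\section{Examples}
A fixed increasing link such as $t(x)=\tanh x$ has $k=1$ in every family. The even link $t(x)=x^2/(1+x^2)$ has $k=2$: symmetry gives $\E(\theta\mid y)=0$, while $\theta^2$ and $g'(t(\theta))$ are positively correlated.

Every exponent occurs with Bernoulli responses. Let $p_k$ be the monic orthogonal polynomial of degree $k$ for the law of $\theta$ weighted by $e^{-\theta^2}$. Take the success probability $1/2+c\,e^{-\theta^2}p_k(\theta)$ with a small constant $c$. The second term is orthogonal to all polynomials of degree below $k$. Its inner product with $\pi_k$ is $c\,\E\{e^{-\theta^2}p_k(\theta)^2\}$. The coefficients of $p_k$ converge as $r\to\infty$, so Assumptions \ref{A2} and \ref{A3} hold.

Table~\ref{tab} evaluates \eqref{bstar} in one case. The links simulated in \cite{WZMW} have a linear term and act on uncentered factors of small rank, so our theorems are not statements about those experiments.

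\begin{table}[h]
\centering
\caption{Exponent of $r$ in the number of responses per instance, with $a=r^{0.8}$ features and $q=r^{0.8}$ calibration equations when these are present. The first two columns are low-degree lower bounds. The next two are also attained by Algorithm~1.}\label{tab}
\medskip
\begin{tabular}{cccccc}
\toprule
$k$&Neither&Features&Calibration&Both&Unlimited computation\\
\midrule
2&2&2&1.2&1.2&1\\
3&3&3&1.8&1.6&1\\
4&4&4&2.4&2.0&1\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}
We determined how calibration equations and incomplete features trade against responses in nonlinear transductive MC. Calibration leaves the statistical threshold unchanged up to a logarithm, and it lowers the computational threshold polynomially. The lower bound is a theorem about low-degree estimators; as usual, it is evidence and not proof about all polynomial-time algorithms. We have not treated unknown links, calibration that acts on the sampled rows, or an algorithm for $k\ge2$ and $q=r^{o(1)}$.

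\newpage
\appendix
\numberwithin{equation}{section}
\section*{Appendix}
The proofs are arranged as follows:
\begin{itemize}
\item Section \ref{SA} collects facts on spherical harmonics and cumulants;
\item Sections \ref{SB}, \ref{SC} and \ref{SD} prove Theorems \ref{T1}, \ref{T2} and \ref{T3};
\item Section \ref{SE} proves the auxiliary lemmas, of which Lemma \ref{diagram} is the main one.
\end{itemize}

\section{PRELIMINARY}\label{SA}
Throughout, $r$ is large. For a cell $e=(i,j)$ write $\theta_e=x_{\star,ij}$. We regard a set of cells as a bipartite graph on rows and columns.

The following facts are classical; see \cite{DX}. If $u$ is uniform on the unit sphere of $\mathbb R^d$, its odd moments vanish and
\begin{equation}\label{moments}
\E u^{\otimes2s}=d^{-s}\omega_d(s)\sum_{\text{pairings}}\bI^{\otimes s},\qquad \omega_d(s)=\prod_{i=0}^{s-1}(1+2i/d)^{-1}.
\end{equation}
In particular, $\norm{\theta}_p\le\sqrt p$. The $\pi_\ell$ are rescaled Gegenbauer polynomials, and $\norm{\pi_\ell(\theta)}_2\ge1$ for $\ell\le\sqrt r$. For unit vectors $u,v$,
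\begin{equation}\label{zonal}
\pi_\ell(\sqrt r\ip uv)=\sum_{i\le\ell/2}(-1)^ic_{\ell i}\,r^{\ell/2-i}\ip uv^{\ell-2i}\norm u^{2i}\norm v^{2i},
\end{equation}
where $c_{\ell i}\ge0$ and $\sum_ic_{\ell i}\le\ell!$. The right side is harmonic in $u$ and in $v$. Conversely,
\begin{equation}\label{inverse}
\theta^j=\sum_{\ell+2i=j}\frac{j!}{2^i\,i!\,\ell!}\prod_{s=0}^{i-1}\Big\{1+\frac{2(\ell+s)}r\Big\}^{-1}\pi_\ell(\theta).
\end{equation}

Let $\cH_\ell$ be the space of spherical harmonics of degree $\ell$ and $\Pi_\ell$ the projection onto it. Its dimension $N_\ell$ increases with $\ell$, and $N_\ell\asymp r^\ell$ for fixed $\ell$. By the Funk--Hecke formula, the integral operator with kernel $\psi(\sqrt r\ip uv)$ acts on $\cH_\ell$ as the scalar
\begin{equation}\label{FH}
\frac{\E\{\psi(\theta)\pi_\ell(\theta)\}}{\pi_\ell(\sqrt r)}=\frac{\E\{\psi(\theta)\pi_\ell(\theta)\}}{\norm{\pi_\ell(\theta)}_2\sqrt{N_\ell}} .
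\end{equation}
Hypercontractivity \cite{Beckner} gives $\norm F_p\le(p-1)^{\ell/2}\norm F_2$ for $F\in\cH_\ell$ and $p\ge2$.

The joint cumulant of $Y_1,\ldots,Y_m$ is
\begin{equation}\label{cum}
\kappa(Y_1,\ldots,Y_m)=\sum_{\rho}(-1)^{|\rho|-1}(|\rho|-1)!\prod_{J\in\rho}\E\prod_{i\in J}Y_i ,
\end{equation}
where $\rho$ runs over partitions of $[m]$. It is multilinear and is at most $m^m\prod_i\norm{Y_i}_m$ in modulus. It vanishes if its arguments split into two nonempty independent groups. Writing $Y_J=(Y_i)_{i\in J}$, we have
\begin{equation}\label{rec}
\E\Big(\zeta\prod_{i\in[m]}Y_i\Big)=\sum_{J\subset[m]}\kappa(\zeta,Y_J)\,\E\prod_{i\notin J}Y_i .
\end{equation}
For a partition $\rho_0$ of $[m]$, the Leonov--Shiryaev formula \cite{LS} states that
\begin{equation}\label{LS}
\kappa\Big(\prod_{i\in J}Y_i:J\in\rho_0\Big)=\sum_{\rho:\ \rho\vee\rho_0=\{[m]\}}\ \prod_{J\in\rho}\kappa(Y_J).
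\end{equation}

\section{PROOF OF THEOREM 1}\label{SB}
\begin{proof}
After thinning, $b=o(n)$. Put $\psi(\theta)=\E\{\phi(y)\mid\theta\}$, so that $|\psi|\le2$. By \eqref{FH} and Assumption~\ref{A3}, its eigenvalues are zero in degrees below $k$, equal to $\lambda\asymp r^{-k/2}$ in degree $k$, and $O(r^{-(k+1)/2})$ uniformly in higher degrees. We first take $k\ge2$. Replacing $q$ by $h$ changes $b_\star$ by a factor at most $\cL$.

\medskip\noindent\emph{Step 1.} All estimates in this step fail with probability $r^{-\omega(1)}$, so they hold for all rows and columns at once. As $h$ is at least a power of $r$, both $r\norm{(u_i)_{I_s}}^2$ and $\norm{\xi_j^{(s)}}^2$ equal $(1+o(1))h$. Each batch has size $N\asymp b$, and $N\ge h$ because $b_\star\ge r$.

Condition on $u=u_i$ and on the observation pattern. Let $\bar u^{(s)}$ be the unit vector along $u_{I_s}$. A product of $k$ distinct coordinates lies in $\cH_k$, so \eqref{FH} gives
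\[
\E\bT_m=\lambda r^{k/2}\,u_{I_1}\otimes\cdots\otimes u_{I_k}=\Lambda\,\bar u^{(1)}\otimes\cdots\otimes\bar u^{(k)},\qquad\Lambda\asymp(h/r)^{k/2}.
\]

In case (a), the assumption on $b$ gives $N\Lambda^2\ge r^\delta h^{k/2}/\cL$. Drop the superscript $s$ and write
\[
\bT_1\bT_2\trans-\Lambda^2\bar u\bar u\trans=(\bT_1-\E\bT_1)\bT_2\trans+(\E\bT_1)(\bT_2-\E\bT_2)\trans .
\]
Lemma~\ref{tensor} gives $\norm{\bT_2}\le\Lambda+\cL\sqrt{h^{k-1}/N}$. Applying it to both terms, conditionally on $\bT_2$ for the first, bounds the operator norm of the difference by
\[
\cL\big(\Lambda\sqrt{h/N}+h^{k/2}/N\big)=o(\Lambda^2).
\]
Hence $|\ip{\hat u^{(s)}}{\bar u^{(s)}}|=1-o(1)$.

In case (b), the assumption gives $N\Lambda^2(a/r)^{k-2}\ge r^\delta h/\cL$. Let $\varrho=\min_s|\ip{\hat u^{(s)}}{\bar u^{(s)}}|$. The average of $x_{ij}\xi_j^{(s)}$ has mean $u_{I_s}$, whose norm is $(1+o(1))\sqrt{h/r}$. By Bernstein's inequality, its error has norm at most $\cL\sqrt{h/a}$, and its error along $\bar u^{(s)}$ is at most $\cL/\sqrt a$. The latter is $o(\sqrt{h/r})$ because $ah/r>\sqrt h$. So initially $\varrho\ge\sqrt{a/r}/\cL\ge h^{-1/4}/\cL$.

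While this lower bound holds, an update from a fresh batch has a mean parallel to $\bar u^{(s)}$, of length at least
\[
\Lambda\varrho^{k-1}\ge r^{\delta/2}\varrho\sqrt{h/N}/\cL .
\]
By Lemma~\ref{tensor}, its error has norm at most $\cL\sqrt{h/N}$. The error along $\bar u^{(s)}$ is at most $\cL/\sqrt N$, which is negligible against the mean. The new value of $\varrho$ is therefore at least
\[
\frac{1-o(1)}{1+\cL r^{-\delta/2}/\varrho}\ge\min\{1/3,\;r^{\delta/3}\varrho\}.
\]
It reaches $1/3$ within $\lceil1/\delta\rceil$ rounds, and it is $1-o(1)$ after every later round.

\medskip\noindent\emph{Step 2.} For $j\in\cJ_2$ put $\Psi_{ij}=\psi(\theta_{ij})$ and
\[
\widehat\Xi_{ij}=\prod_{s<k}\ip{\hat u_i^{(s)}}{\xi_j^{(s)}},\qquad
\Xi_{ij}=\prod_{s<k}\ip{\sqrt{r/h}\,(u_i)_{I_s}}{\xi_j^{(s)}} .
\]
Step 1 does not use these $v_j$, so $\max|\widehat\Xi_{ij}|\le\cL$ with high probability. Given the latent vectors and Step 1, $\bW$ has independent entries and mean $\Psi\circ\widehat\Xi$. Since $b_\star\ge r^k/q^{k-1}$ and $\mu^2\asymp h^{k-1}/r^k$, the matrix Bernstein inequality \cite{Tropp} gives, with high probability,
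\begin{equation}\label{B1}
\norm{\bW-\Psi\circ\widehat\Xi}\le\cL n/\sqrt b=o(n\mu).
\end{equation}

Let $\psi_k$ be the component of $\psi$ along $\pi_k$, and let $\Psi_k$ be its matrix. Lemma~\ref{kernel} and Assumption~\ref{A1} give $\norm\Psi=O_P(nr^{-k/2})$ and $\norm{\Psi-\Psi_k}=o_P(nr^{-k/2})$. Entrywise multiplication by a matrix $(\ip{p_i}{p'_j})$ increases the operator norm by a factor at most $\max_i\norm{p_i}\max_j\norm{p'_j}$. We use this with $p'_j=\bigotimes_{s<k}\xi_j^{(s)}$, whose norm is $O(h^{(k-1)/2})$. By Step 1, there is a diagonal sign matrix $\Sigma$ such that $\widehat\Xi-\Sigma\Xi$ has this form with $\max_i\norm{p_i}=o(1)$. The matrix $\Xi$ has it with $\max_i\norm{p_i}=O(1)$. Thus
\begin{equation}\label{B2}
\norm{\Psi\circ\widehat\Xi-\Sigma(\Psi_k\circ\Xi)}=o_P(n\mu).
\end{equation}

Let $M_i$ denote multiplication by $\sqrt r$ times the $i$th coordinate. For $\iota\in I_1\times\cdots\times I_{k-1}$, put $M_\iota=\prod_sM_{\iota_s}$. The matrix $\Psi_k\circ\Xi$ samples the kernel of the operator $\mu\cA$, where
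\[
\cA=h^{-(k-1)}\sum_\iota M_\iota\Pi_kM_\iota\succeq0 .
\]
This operator vanishes on $\cH_0$ and on $\cH_\ell$ for $\ell\ge2k$. By hypercontractivity, each $M_i$ is bounded by a constant on polynomials of bounded degree, so $\norm\cA\le C$.

On $\cH_\ell$ write $M_i=M_i^++M_i^-$, where $M_i^\pm$ maps into $\cH_{\ell\pm1}$. For a homogeneous harmonic polynomial $F$ of degree $\ell\ge1$,
\[
M_i^-F=\frac{\sqrt r\,\partial_iF}{r+2\ell-2},\qquad
\sum_{i=1}^r\norm{M_i^-F}_2^2=\frac{r\ell}{r+2\ell-2}\norm F_2^2\le\ell\norm F_2^2 .
\]
If $\ell\ge2$, a product of $k-1$ such operators that ends in $\cH_k$ must contain a lowering operator. Summing first over its index gives $\sum_\iota\norm{\Pi_kM_\iota F}_2^2\le Ch^{k-2}\norm F_2^2$. So the quadratic form of $\cA$ is $O(1/h)$ on the orthogonal complement of $\cH_1$. Positivity then yields
\[
\norm{\cA-\Pi_1\cA\Pi_1}\le Ch^{-1/2}.
\]

By symmetry under sign changes of the coordinates, $\Pi_1\cA\Pi_1$ has kernel $r\,u\trans\Gamma v$ for a bounded diagonal matrix $\Gamma$. If $i$ lies in none of the blocks, then $M_\iota M_i1\in\cH_k$, and \eqref{moments} gives $\Gamma_{ii}=1+O(1/r)$. The matrix $\widetilde\bX=(\sqrt r\,u_i\trans\Gamma v_j)$ has rank at most $r$, and
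\[
\E(\tilde x_{ij}-x_{\star,ij})^2=\norm{\Gamma-\bI}_F^2/r=o(1).
\]
The kernel of $\mu(\cA-\Pi_1\cA\Pi_1)$ has a bounded fourth moment. Applying Lemma~\ref{kernel} to it, and using \eqref{B1} and \eqref{B2}, we obtain
\[
\norm{\bW/(\mu\sqrt r)-\Sigma\widetilde\bX}=o_P(n/\sqrt r).
\]
A best rank-$r$ approximation is within twice this distance of $\Sigma\widetilde\bX$, and the difference has rank at most $2r$. Hence $\sum_{i,j}(\hat x_{ij}-\Sigma_{ii}x_{\star,ij})^2=o_P(n^2)$. For $k=1$ the same argument applies with $\widehat\Xi_{ij}=\Xi_{ij}=1$ and $\cA=\Pi_1$.

\medskip\noindent\emph{Step 3.} Since $t$ is bounded and Lipschitz, the signs $\Sigma_{ii}$ give expected average squared error $o(1)$. Condition on the latent vectors and on Steps 1 and 2. Each non-training cell is a validation cell independently with a probability $p'\asymp b/n$. For either candidate row $(z_j)$, the statistic
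\[
\frac1{np'}\sum_{j\text{ in validation}}\{g(z_j)-g(z_{\star,ij})-y_{ij}(z_j-z_{\star,ij})\}
\]
has variance $O(1/b)$. Its mean is within constant factors of $n^{-1}\sum(z_j-z_{\star,ij})^2$, summed over non-training cells. On these cells, the selected row therefore has expected error at most $C$ times that of the better candidate, plus $O(b^{-1/2})$. Training cells contribute $O(b/n)$. This proves the theorem.
\end{proof}

\section{PROOF OF THEOREM 2}\label{SC}
\begin{proof}
If $r/2<q<r$, reveal all coordinates. This enlarges the class of estimators and changes $b_\star$ by a constant factor, which is absorbed by decreasing $\delta$. So assume $q\le r/2$ or $q=r$. With probability $1-o(1)$, the cell $e_0=(1,1)$ is unobserved and
\begin{equation}\label{good}
r\norm{\beta_j}^2\le\bar q\log^2r,\qquad r|\ip{\beta_j}{\beta_{j'}}|\le\sqrt{\bar q}\log^2r\qquad\text{for all }j\ne j'.
\end{equation}
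Until Step 3, we condition on such a $\bB$ and such a pattern. The latent vectors remain independent, and each $\theta_e$ keeps the law of $\theta$. Let $\zeta$ be the centered version of $z_{\star,11}$ or of $x_{\star,11}$, and let $D=\lfloor r^{\delta_0}\rfloor$. Constants below do not depend on $\delta_0$.

\medskip\noindent\emph{Step 1: reduction to cumulants.} Put $L_e(y)=f(y\mid t(\theta_e))/f(y\mid0)$. Let $\gamma$ be a multi-index on the feature cells and $T$ a set of response cells. For fixed values $y_T$, let $\kappa_{\gamma,T}(y_T)$ be the joint cumulant, over the latent vectors, of $\zeta$, of $\gamma_e$ copies of each $\theta_e$, and of $L_e(y_e)$ for $e\in T$. With $\He$ denoting monic Hermite polynomials, define
\[
U=\sum_{|\gamma|+|T|\le D}U_{\gamma,T},\qquad
U_{\gamma,T}=\kappa_{\gamma,T}(y_T)\,\frac{\He_\gamma(\epsilon)}{\gamma!}\prod_{e\in T}L_e(y_e)^{-1}.
\]
We claim that $\E(\hat zU)=\E(\hat z\zeta)$ for every $\hat z$ of degree at most $D$. It suffices to take $\hat z=\He_{\gamma'}(x)\varphi(y_{T'})$.

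For $e\in T$, integrating $\kappa_{\gamma,T}$ against $f(y_e\mid0)$ replaces $L_e$ by the constant $1$, and so gives zero. Hence $\E(\hat zU_{\gamma,T})=0$ unless $T\subset T'$. In that case the identity $\He_{\gamma'}(\theta+\epsilon)=\sum_\gamma\binom{\gamma'}\gamma\theta^{\gamma'-\gamma}\He_\gamma(\epsilon)$ gives
\[
\E(\hat zU_{\gamma,T})=\binom{\gamma'}{\gamma}\int\varphi\,\kappa_{\gamma,T}\;\E\Big\{\theta^{\gamma'-\gamma}\prod_{e\in T'\setminus T}L_e(y_e)\Big\}\prod_{e\in T'}f(y_e\mid0).
\]
Summing over $(\gamma,T)$ and using \eqref{rec} proves the claim. It follows that
\begin{equation}\label{dual}
\E(\hat z-\zeta)^2=\E(\hat z-U)^2+\E\zeta^2-\E U^2\ge\E\zeta^2-\E U^2 .
\end{equation}
The $U_{\gamma,T}$ are orthogonal, by the same vanishing integral when $T$ differs and by Hermite orthogonality when $\gamma$ differs. Also $U_{0,\emptyset}=0$ and $L_e(y)^{-1}\le Ce^{\alpha|y|}$. Therefore
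\begin{equation}\label{Unorm}
\E U^2\le\sum_{1\le|\gamma|+|T|\le D}\int\kappa_{\gamma,T}^2\prod_{e\in T}Ce^{\alpha|y_e|}f(y_e\mid0).
\end{equation}

\medskip\noindent\emph{Step 2: bounding one cumulant.} Let $H$ consist of $e_0$, the support of $\gamma$, and $T$. The cumulant vanishes unless $H$ is connected. Let $H$ have $v+2$ vertices and $d+1$ edges, so that its cycle space has dimension $d-v$. By Lemma~\ref{cycles}, some $F\subset H$ with $|F|\le4(d-v)$ meets every cycle in at least four edges. Put $k_e=k$ for $e\in T$ and $k_e=1$ otherwise, and define
\begin{equation}\label{weights}
w=\bar q^{1/4}r^{-1/2},\qquad
w_e=\begin{cases}r^{-1/4},&e\in F,\\ w,&e\notin F,\end{cases}\qquad
\tau^2=\max\{1,\;r^{\delta/(2k)}aw^2\}.
\end{equation}
Then $w\le r^{-1/4}$. Since $a\le r^{1-\delta}$, we also have $1\le\tau\le\bar q^{1/4}$ and $\tau r^{-1/4}\le r^{-\delta/4}$. We will show that
\begin{equation}\label{target}
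|\kappa_{\gamma,T}(y_T)|\le r^{C\delta_0d}\,2^{-|\gamma|}\,\tau^{-2v}\prod_{e\in H}(\tau w_e)^{k_e}\prod_{e\in T}e^{\alpha|y_e|}.
\end{equation}

Let $m=1+|\gamma|+|T|$ be the number of arguments. The function $g$ is analytic near $[-\alpha,\alpha]$. So $e^{-\alpha|y|}L_e(y)$, as a function of $\theta_e$, is analytic and bounded by a constant on a strip of constant width, uniformly in $y$. It is orthogonal to $\pi_1,\ldots,\pi_{k-1}$ by Assumption~\ref{A3}. Use Lemma~\ref{approx} to replace these functions, and $\zeta$ if necessary, by polynomials of degree at most $Cm^3\log^2r$ with the same orthogonality. With $K_1$ large in that lemma, the cumulant changes by at most $r^{-(k+2)m}\prod_Te^{\alpha|y_e|}$. This is negligible against the right side of \eqref{target}.

Expand the polynomials in the basis $(\pi_\ell)$. The coefficients are bounded, and constants do not affect the cumulant. We are left with cumulants $\kappa$ whose arguments are $\pi_{\ell_e}(\theta_e)$ for $e\in T\cup\{e_0\}$, and $\ell_e=\gamma_e$ copies of $\theta_e$ on each feature cell. Here $\ell_e\ge k_e$, and $S=\sum_e\ell_e$ satisfies $S\log r\le r^{5\delta_0}$.

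Next we remove repeated cells. On each feature cell replace $\theta_e$ by $\theta_e+\mathrm i\eta_e$, with independent standard Gaussian $\eta_e$. This leaves $\kappa$ unchanged. Apply \eqref{LS}, with $\rho_0$ grouping the arguments by cell. Solve for the term with one block, and repeat within each block of the other terms. The resulting terms are indexed by nested partitions, so there are at most $(2m)^{Cm}$ of them. Each has the form $\pm\prod_{J\in\rho}\kappa^\circ(J)$ with $\rho\vee\rho_0=\{[m]\}$. Here $\kappa^\circ(J)$ is the cumulant obtained by multiplying together the arguments in $J$ that share a cell. In $\kappa^\circ(J)$ each $\eta_e$ occurs in only one argument. Thus $(\theta_e+\mathrm i\eta_e)^j$ can be replaced by its mean over $\eta_e$, which is $\He_j(\theta_e)$.

Expand each $\He_j$ by Lemma~\ref{hermite}. The coefficient of $\pi_\ell$ supplies a factor $r^{-1/4}$ for each of the $j-\ell$ lost degrees. If $J$ involves one cell, only $\ell=0$ contributes. If $J$ involves several cells, only $\ell\ge1$ contributes. In the latter case its graph $H_J$ must be connected, and Lemma~\ref{diagram} applies.

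The blocks with several cells cover $H$ and are linked through shared edges. Adding them one at a time, each shares at least two vertices with the preceding ones, so $\sum_J(|V(H_J)|-2)\ge v$. Each cell $e$ receives the factor $\tau w_e$ at least $k_e$ times. Each of its other $\ell_e-k_e$ degrees receives a factor at most $\tau r^{-1/4}$. Hence
\[
|\kappa|\le(S\log r)^{CS}\,\tau^{-2v}\prod_{e\in H}(\tau w_e)^{k_e}(\tau r^{-1/4})^{\ell_e-k_e}.
\]
Now $(S\log r)^{CS}\le r^{C\delta_0S}$, and $r^{C\delta_0}\tau r^{-1/4}\le1/2$ if $\delta_0$ is small. Summing the geometric series over the degrees gives \eqref{target}.

\medskip\noindent\emph{Step 3: summing over graphs.} Insert \eqref{target} into \eqref{Unorm}, noting that $\int e^{3\alpha|y|}f(y\mid0)<\infty$. Sum over the multiplicities $\gamma_e$, and average over the observation pattern. There are at most $(2n)^v(v+2)^{2d}$ graphs with given $v\le d\le D$. Also
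\[
\prod_{e\in H}(w_e/w)^{2k_e}\le(r/\bar q)^{2k(d-v)},
\]
and the remaining factor of $e_0$ is $(\tau w)^2\le1$. The average of $\E U^2$ over our event is therefore at most
\begin{align*}
&\sum_{d=1}^D\sum_{v\le d}r^{C\delta_0d}\,n^v\tau^{-4v}(r/\bar q)^{2k(d-v)}\Big\{\frac{a(\tau w)^2+b(\tau w)^{2k}}n\Big\}^d\\
&\qquad=\sum_{d=1}^D\sum_{v\le d}r^{C\delta_0d}\Big\{\frac{\tau^4(r/\bar q)^{2k}}n\Big\}^{d-v}\big(aw^2\tau^{-2}+bw^{2k}\tau^{2k-4}\big)^d .
\end{align*}
The term in braces in the last line is at most $r^{2k}/n\le1$. By \eqref{weights} and \eqref{bstar},
\[
aw^2\tau^{-2}\le r^{-\delta/(2k)},\qquad bw^{2k}\tau^{2k-4}\le r^{\delta/2}\,b/b_\star\le r^{-\delta/2}.
\]
For small $\delta_0$ the sum tends to zero, and \eqref{dual} finishes the proof.
\end{proof}

\section{PROOF OF THEOREM 3}\label{SD}
\begin{proof}
For the first part, maximize the likelihood over $u_i,v_j$ in a $(1/r)$-net of the sphere. There are at most $(3r)^{2nr}$ candidates, and one of them is within $O(r^{-1/2})$ of $\bZ_\star$ in every entry. Given the truth, consider the log-likelihood ratio of the truth against a candidate, divided by $nb$. Its mean is within constant factors of the candidate's average squared error. By Bernstein's inequality, it deviates by $s\in(0,1)$ with probability at most $2\exp(-cs^2nb)$. A union bound proves consistency.

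For the second part, reveal $\bV$ and suppose that $(1,1)$ is unobserved. Let $\zeta(\cdot)$ be the centered link, or the identity, and let $u'$ be a draw from the posterior of $u_1$. The posterior depends only on the observations in row 1 and their column vectors. Each observation carries $O(1)$ mutual information, so $I(u_1;u')=o(r)$. The entropy inequality and $\E e^{\theta^2/4}\le\sqrt2$ give $\E\ip{u_1}{u'}^2=o(1)$.

Since $v_1$ is independent of $(u_1,u')$, the posterior mean of $\zeta(\theta_{11})$ has second moment $\E\,Q(\ip{u_1}{u'})$, where
\[
Q(\ip u{u'})=\E_v\{\zeta(\sqrt r\ip uv)\,\zeta(\sqrt r\ip{u'}v)\}.
\]
As $\zeta$ is Lipschitz, moving $u'$ to a nearest unit vector orthogonal to $u$ shows that $|Q(s)-Q(0)|\le C|s|$. For independent uniform $u,u'$ the mean of $Q$ is zero, so $Q(0)=O(r^{-1/2})$. The second moment is thus $o(1)$, as required.
\end{proof}

\section{AUXILIARY LEMMAS}\label{SE}

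\begin{lemma}\label{diagram}
Suppose that $q\le r/2$ or $q=r$, and condition on $\bB$ satisfying \eqref{good}. Let $H$ be a connected graph of distinct cells with $V\ge3$ vertices. Let $F$ meet every cycle of $H$ in at least four edges, and define $w_e$ by \eqref{weights}. If $\ell_e\ge1$, $S=\sum_{e\in H}\ell_e\le\sqrt r$ and $1\le\tau\le\bar q^{1/4}$, then
\[
\big|\kappa\big(\pi_{\ell_e}(\theta_e):e\in H\big)\big|\le(S\log r)^{CS}\,\tau^{-2(V-2)}\prod_{e\in H}(\tau w_e)^{\ell_e}.
\]
\end{lemma}

\begin{proof}
\emph{Step 1: wirings.} By \eqref{zonal}, the factor of $e=(i,j)$ is the contraction of $u_i^{\otimes\ell_e}\otimes v_j^{\otimes\ell_e}$ with a tensor that has $\ell_e$ row legs and $\ell_e$ column legs. Take this tensor symmetric in each group of legs. By harmonicity it is traceless in each group.

Given $\bB$, we have $v_j=\beta_j+(1-\norm{\beta_j}^2)^{1/2}v_j'$, with $v_j'$ uniform on the unit sphere in the range of $\bI-\bP$. Apply \eqref{moments} at every vertex and expand each $\bI-\bP$. A moment becomes a sum over \emph{wirings}, defined as follows. At a row vertex, all legs are paired through $\bI$. At column vertex $j$, each leg either ends at a \emph{terminal} $\sqrt r\beta_j$, or is paired with another leg through $\bI$ or $-\bP$. If $q=r$, all column legs end at terminals.

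Each of the $2S$ legs carries a factor $r^{-1/2}$. Each pair at column $j$ carries a further factor $r(1-\norm{\beta_j}^2)/(r-q)\le2$. Call the resulting contraction the \emph{value} of the wiring. In the moment, it is multiplied by $\omega_r(s)$ for each row vertex with $s$ pairs, and by $\omega_{r-q}(s)$ for each column vertex with $s$ pairs. There are at most $(4S)^{2S}$ wirings. By tracelessness, we may assume that
\begin{equation}\label{noU}
\text{no $\bI$-pair joins two legs of the same cell.}
\end{equation}

\emph{Step 2: clusters.} The pairs of a wiring link the cells into $M$ connected \emph{clusters}. For a set $A$ of clusters, let $\Omega(A)$ be the product of the factors $\omega$ computed from the pairs in $A$ alone. By \eqref{cum}, the cumulant is the sum over wirings of the value times
\[
\Omega^c=\sum_\rho(-1)^{|\rho|-1}(|\rho|-1)!\prod_{A\in\rho}\Omega(A),
\]
where $\rho$ partitions the clusters. We claim that
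\begin{equation}\label{cluster}
|\Omega^c|\le(2S)^{CS}r^{-(M-1)} .
\end{equation}
This is an instance of the small cumulant property in \cite{Feray}, and we give the argument.

In the factors $\omega$, replace $1/r$ by a complex variable $z$, and $1/(r-q)$ by $zr/(r-q)$. The coefficient of $z^j$ in $\log\omega(s)$ is a polynomial in $s$ of degree $j+1$ with no constant term. Moreover, $s$ is linear in the indicator vector of $A$. Hence $\Omega(A)=\prod_{\emptyset\ne A'\subset A}(1+\Delta_{A'})$ with $\Delta_{A'}=O(z^{|A'|-1})$. Expanding the product, M\"obius inversion identifies $\Omega^c$ with the sum of $\prod\Delta_{A'}$ over families of subsets that connect all clusters. So $\Omega^c$ vanishes to order at least $M-1$ at $z=0$. On $|z|\le1/(8S)$ it is analytic and bounded by $2^SM^M$. The Schwarz lemma gives \eqref{cluster}.

\emph{Step 3: curves.} Fix a wiring satisfying \eqref{noU}, and now expand the cell tensors by \eqref{zonal}. Apart from powers of $r$, the coefficients have total absolute value at most $S!$. The $i$th term for cell $e$ has $\ell_e-2i$ \emph{strands}, each joining a row leg to a column leg. It also has $i$ \emph{row caps} and $i$ \emph{column caps}, each joining two legs on the same side. Let $J$ be the total number of row caps. Then there are $J$ column caps and $S-2J$ strands, making $S$ pieces in all.

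The pairs join these pieces into \emph{curves}, which are loops or paths between two terminals. The strands of a curve trace a walk in $H$. Call a curve \emph{open} if it ends at two different column vertices, and \emph{closed} otherwise. Call a loop \emph{pure} if all its pairs are $\bI$-pairs. Let $n_o$, $n_c$ and $n_p$ count the open, closed and pure curves. A pure loop contracts to $r$. By \eqref{good}, any other closed curve contracts to at most $\bar q\log^2r$ in modulus, and an open curve to at most $\sqrt{\bar q}\log^2r$. The cell tensors and the legs together supply $r^{-S/2-J}$. With \eqref{cluster}, the term is at most
\begin{equation}\label{term}
(S\log r)^{CS}\;r^{-S/2-J-(M-1)}\;\bar q^{\,(n_o+2n_c)/2}\,(r/\bar q)^{n_p}.
\end{equation}

\emph{Step 4: three counts.} Put $S_F=\sum_{e\in F\cap H}\ell_e$. We claim that
\begin{align}
n_p&\le J+S_F/4,\label{c1}\\
n_o+2n_c&\le S/2+2J,\label{c2}\\
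n_o+2n_c&\le S-V+M+1+2J.\label{c3}
\end{align}

For \eqref{c1}, at most $J$ curves contain two or more caps. Consider a pure loop with at most one cap. By \eqref{noU} it contains a strand, and its walk can backtrack only at a cap. A nontrivial closed walk in a tree backtracks at least twice. So this walk contains a cycle, and the loop uses at least four strands from $F$.

For \eqref{c2}, give weight $1/2$ to a strand, $1$ to a row cap and $2$ to a column cap. The total weight is $S/2+2J$. An open curve has at least two strands, and so has weight at least $1$. It remains to show that a closed curve has weight at least $2$. It has an even number of strands, and the claim is clear if it has four strands or a column cap. If it has exactly two strands, they lie in the same cell, and \eqref{noU} forces a row cap between them. If it has no strand and no column cap, \eqref{noU} forces two row caps.

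For \eqref{c3}, form the bipartite multigraph whose nodes are the curves and the cells, with one edge for each piece. It has $M$ components, so its cycle space has dimension
\[
\chi=S-(n_o+n_c+|H|)+M .
\]
At most $2J$ closed curves contain a cap. Keep only the cells and the closed curves without caps. Deleting at most $\chi$ of these curves leaves a forest. Each remaining curve then uses at least two cells, each of them once, and so defines an element of the binary cycle space of $H$. These elements are linearly independent, because a vanishing sum would give a subgraph of the forest with minimum degree two. Hence
\[
n_c\le2J+\chi+(|H|-V+1),
\]
which is \eqref{c3}.

Finally, put $\nu=n_o+2n_c-2J-2(M-1)$. By \eqref{c1} and $\bar q\le r$, the quantity \eqref{term} is at most
\[
(S\log r)^{CS}\,r^{-S/2}(r/\bar q)^{S_F/4}\,\bar q^{\,\nu/2}.
\]
By \eqref{c2} and \eqref{c3}, we have both $\nu\le S/2$ and $\nu\le S-(V-2)$. Therefore
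\[
\bar q^{\,\nu/2}=(\bar q^{1/2}\tau^{-2})^\nu\,\tau^{2\nu}\le\bar q^{\,S/4}\,\tau^{S-2(V-2)} .
\]
Since $r^{-S/2}\bar q^{\,S/4}(r/\bar q)^{S_F/4}=\prod_ew_e^{\ell_e}$, summing over the terms proves the lemma.
\end{proof}

\begin{lemma}\label{cycles}
A simple bipartite graph whose cycle space has dimension $s$ contains a set of at most $4s$ edges that meets every cycle in at least four edges.
\end{lemma}
\begin{proof}
Every nonzero element of the binary cycle space has at least four edges. Let $F$ be a minimal edge set that meets each such element in at least four edges. By minimality, each edge of $F$ lies in an element that meets $F$ in exactly four edges. Choose a maximal linearly independent family of those elements. It has at most $s$ members and still covers $F$.
\end{proof}

\begin{lemma}\label{hermite}
For $1\le j\le\sqrt r$, the coefficient of $\pi_\ell$ in $\He_j$ is at most $(2j)^{Cj}r^{-(j-\ell)/4}$ in modulus.
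\end{lemma}
\begin{proof}
The coefficient is zero unless $j=\ell+2i$ with $i\ge0$. In that case \eqref{inverse} shows that it equals $j!/(2^ii!\,\ell!)$ times
\[
\sum_{s=0}^i(-1)^{i-s}\binom is\prod_{s'=0}^{s-1}\{1+2(\ell+s')z\}^{-1}
\]
at $z=1/r$. The coefficient of $z^p$ in the product is a polynomial in $s$ of degree at most $2p$. The sum is an $i$th finite difference, so it vanishes to order at least $i/2$ at $z=0$. It is at most $3^i$ on $|z|\le1/(4j)$. The Schwarz lemma bounds it by $3^i(4j/r)^{i/2}$.
\end{proof}

\begin{lemma}\label{approx}
Let $\psi$ be real on $\mathbb R$, and analytic and bounded by $1$ on a fixed strip around $\mathbb R$. Fix $K_1>0$. For $2\le m\le r$, there is a polynomial $p$ of degree at most $Cm^3\log^2r$ such that $\norm{\psi(\theta)-p(\theta)}_m\le r^{-K_1m}$ and $\psi-p$ is orthogonal to $\pi_0,\ldots,\pi_{k-1}$.
\end{lemma}
\begin{proof}
Take the degree $\ell=\lceil C_1m^3\log^2r\rceil$ and put $R=4\sqrt{m\ell}$. By Bernstein's approximation theorem, the truncated Chebyshev series $p$ on $[-R,R]$ has uniform error at most $CRe^{-c\ell/R}\le1$ there. Outside this interval, Chebyshev's growth bound gives $|\psi(\theta)-p(\theta)|\le3(2|\theta|/R)^\ell$. The right side has $L^m$ norm at most $3\cdot2^{-\ell}$. Add to $p$ the projection of $\psi-p$ onto the degrees below $k$. By hypercontractivity, this multiplies the error by at most $Cm^{k/2}$. A large $C_1$ gives the claim.
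\end{proof}

\begin{lemma}\label{tensor}
Fix $u_i$, and let $\bT$ be an unfolding from Step 1 of Algorithm~1 with batch size $N\ge h$. Let $\bC$ be a fixed $h^{k-1}\times s$ matrix with $s\le h^{k-1}$, and let $p,p'$ be fixed unit vectors. With probability $1-r^{-\omega(1)}$,
\[
\norm{(\bT-\E\bT)\bC}\le\cL\norm\bC\sqrt{(h+s)/N},\qquad|p\trans(\bT-\E\bT)p'|\le\cL/\sqrt N .
\]
\end{lemma}
\begin{proof}
A summand of $\bT\bC$ is $\phi(y)\,\xi\,(\bC\trans\xi')\trans$, where $\xi$ is one block and $\xi'$ is the tensor product of the others. Given their norms, the blocks are independent and rotationally invariant. As $|\phi|\le2$, the two matrix variances are at most $C\norm\bC_F^2$ and $Ch\norm\bC^2$. By hypercontractivity, a summand has norm at most $\cL\sqrt h\norm\bC_F$ outside an event of probability $r^{-\omega(1)}$. After truncation, the matrix Bernstein inequality \cite{Tropp} gives the bound
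\[
\cL\norm\bC\big\{\sqrt{(h+s)/N}+\sqrt{hs}/N\big\}.
\]
The second term is dominated by the first because $N\ge h$. The scalar bound follows in the same way.
\end{proof}

\begin{lemma}\label{kernel}
Let $Q(u,v)$ be a kernel with $\E Q^4\le C$ and operator norm $\norm Q$. For $n'\asymp n$, the matrix $(Q(u_i,v_j))_{i\le n,\,j\le n'}$ has norm at most $\sqrt{nn'}\{\norm Q+O_P(n^{-1/4})\}$.
\end{lemma}
\begin{proof}
Consider $n$ independent copies of a random vector $Y$ in a Hilbert space. Their empirical second moment operator has mean squared Hilbert--Schmidt error at most $\E\norm Y^4/n$. Apply this first to the functions $Q(\cdot,v_j)$. Their Gram matrix, divided by $n'$, then has norm at most $\norm Q^2+O_P(n^{-1/2})$. Given the $v_j$, that matrix is the second moment of the normalized rows $(Q(u_i,v_j))_j/\sqrt{n'}$. A second application, to these rows, proves the lemma.
\end{proof}

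\end{document}
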